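\documentclass[12pt,oneside,a4paper]{article}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem*{Asymptotics}{Asymptotics}
\newtheorem{Example}{Example}
\newtheorem{Condition}{Condition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A short proof of the concentration of the penalized least squares estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian regression with a squared seminorm as penalty, the trade-off between the error and the roughness of the least squares estimator concentrates around a nonrandom radius. This was shown by Muro and van de Geer, following a method of Chatterjee. We give a short proof of their inequality, with better constants. It consists of an observation about one parabola and the Gaussian concentration inequality for one difference of suprema. We then recover their bounds for the radius under weaker conditions. As a by-product, the deviations from the radius are shown to be of order $1/\sqrt n$ up to a logarithmic factor.
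\end{abstract}

\section{Introduction}\label{S:Intro}

Suppose that we observe
\begin{equation*}
Y_i=f^0(x_i)+\epsilon_i,\quad i=1,\dots,n,
\end{equation*}
at fixed design points $x_1,\dots,x_n\in\mathcal X$, with a standard Gaussian noise vector $\epsilon\in\mathbb R^n$. The unknown function $f^0$ belongs to a linear space $\mathcal F$ that carries a seminorm $\mathcal I$. A function and its vector of values at the design points are denoted by the same letter, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, and $\|u\|_n^2:=\langle u,u\rangle/n$. Given $\lambda>0$, the penalized least squares estimator is
\begin{equation}\label{eq:fHat}
\hat f:=\argmin_{f\in\mathcal F}\left\{\|Y-f\|_n^2+\lambda^2\mathcal I^2(f)\right\}.
\end{equation}
As in \citet{MvdG}, its existence is assumed, and its quality is measured by the trade-off
\begin{equation*}
\tau(f):=\sqrt{\|f-f^0\|_n^2+\lambda^2\mathcal I^2(f)}.
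\end{equation*}

For least squares under a convex constraint, \citet{Chat} discovered that the error concentrates around the maximizer $R_0$ of a function $H=\mathbb EH_n$, where $H_n$ is a localized Gaussian supremum minus a quadratic (definitions follow below). \citet{MvdG} proved the corresponding theorem for $\tau(\hat f)$. Both proofs have four steps:
\begin{enumerate}
\item[(i)] $H_n$ and $H$ are strictly concave;
\item[(ii)] the quantity under study equals the maximizer of $H_n$;
\item[(iii)] $H$ decreases at least quadratically away from $R_0$ (a limiting argument, which the second paper takes from the first);
\item[(iv)] with high probability, $H_n$ lies above a suitable threshold at $R_0$ and below it at two neighboring radii, which traps its maximizer.
\end{enumerate}
\citet{CGZ} and \citet{Bellec} carry this scheme over to the estimation error under general convex penalties. \citet{Pathak} treats constrained least squares with non-Gaussian noise, also starting from (i) and (ii). The direct argument of \citet{vdGW} shows that the error is a Lipschitz function of the noise. It gives concentration around the mean, but does not relate the mean to $R_0$.

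Our aim is a proof in which none of the four steps has to be carried out. On a segment that ends at $\hat f$, the least squares criterion is bounded by a parabola that touches it at $\hat f$. This forces $H_n(R)-H_n(R_0)\ge (R-R_0)^2/2$ for every $R$ between $R_0$ and $\tau(\hat f)$. For fixed $R$, however, the left-hand side has nonpositive mean by the definition of $R_0$, so Gaussian concentration makes the inequality unlikely. This is the whole argument.

Several ingredients are borrowed. The functions $H_n$ and $H$, and the use of Gaussian concentration, are Chatterjee's, and so is the interpolation between two radii, which he uses for step (i). Passing to a convex combination of the estimator and a competitor is a standard device in M-estimation. Comparisons of two radii appear in \citet[Proposition 1.3]{Chat} and \citet[Section 3]{Bellec}. Our inequality for $H_n(R)-H_n(R_0)$ could also be deduced from (ii) and the strong concavity of $H_n$; compare \citet[Propositions 2.1 and 2.2]{Bellec}. The simplification is that it has a direct proof of a few lines, and that nothing is then needed about $H$ except $H(R)\le H(R_0)$.

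We keep the notation of \citet{MvdG}. Let $R_{min}:=\min_{f\in\mathcal F}\tau(f)$, attained at $f_{min}$, the solution of \eqref{eq:fHat} for $\epsilon=0$. For $R\ge R_{min}$, put
\begin{gather*}
\mathcal F(R):=\{f\in\mathcal F:\tau(f)\le R\},\qquad
M_n(R):=\sup_{f\in\mathcal F(R)}\langle\epsilon,f-f^0\rangle/n,\\
M(R):=\mathbb EM_n(R),\qquad H_n(R):=M_n(R)-\frac{R^2}{2},\qquad H(R):=\mathbb EH_n(R).
\end{gather*}
These are finite because $|M_n(R)|\le R\|\epsilon\|_n$. The nonrandom radius is
\begin{equation*}
R_0:=\argmax_{R\ge R_{min}}H(R).
\end{equation*}
Our proofs apply to any maximizer; Remark \ref{R:welldefined} in the appendix recalls why there is exactly one. When we divide by $R_0$, it is understood to be positive. For positive sequences, $a_n\asymp b_n$ means that $a_n/b_n$ stays bounded away from zero and infinity.

\subsection{Organization of the paper}

Section \ref{Ss:Main} contains the statements. Theorem \ref{T:CI} is the concentration inequality, Theorem \ref{T:Bounds} gives the order of $R_0$, and Theorem \ref{T:Log} is the by-product. Examples and conclusions follow in sections \ref{Ss:Examples} and \ref{Ss:Conclusions}. The complete proof of Theorem \ref{T:CI} is in section \ref{Ss:Proof1}, and the other two theorems are proved in sections \ref{Ss:Proof2} and \ref{Ss:Proof3}. The textbook results that we use are stated in the appendix.

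\section{Behavior of $\tau(\hat f)$}

\subsection{Main results}\label{Ss:Main}

We begin with the concentration inequality, which holds without further conditions.

\begin{Theorem}\label{T:CI}
For every $\lambda>0$ and $x>0$,
\begin{equation*}
\mathbb P\left(\left|\frac{\tau(\hat f)}{R_0}-1\right|\ge x\right)
\le 2\exp\left(-\frac{x^4\,nR_0^2}{8(2+x)^2}\right).
\end{equation*}
\end{Theorem}

Theorem 1 of \citet{MvdG} bounds the same probability by $3\exp\big(-x^4nR_0^2/(32(1+x)^2)\big)$. It follows from Theorem \ref{T:CI}, since $8(2+x)^2\le32(1+x)^2$.

\begin{Asymptotics}
When $nR_0^2\to\infty$, the theorem gives $\tau(\hat f)/R_0=1+\mathcal O_P\big((nR_0^2)^{-1/4}\big)$.
\end{Asymptotics}

To find the order of $R_0$, we use two conditions. Write $N(u,S,d)$ for the least number of balls of radius $u$, in the semimetric $d$, that cover a set $S$.

\begin{Condition}\label{C:Entropy}
There are constants $\alpha\in(0,2)$ and $A>0$, not depending on $n$, such that
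\begin{equation*}
\log N(u,\mathcal F(R),\|\cdot\|_n)\le A\left(\frac{R}{\lambda u}\right)^{\alpha},\qquad u>0,\ R\ge R_{min}.
\end{equation*}
\end{Condition}

\begin{Condition}\label{C:Rmin}
$R_{min}\asymp\tau(f^0)$.
\end{Condition}

\begin{Theorem}\label{T:Bounds}
Suppose that Conditions \ref{C:Entropy} and \ref{C:Rmin} hold, that $\mathcal I(f^0)\asymp1$, and that $\lambda\asymp n^{-\frac1{2+\alpha}}$. Then
\begin{equation*}
R_0\asymp n^{-\frac1{2+\alpha}}.
\end{equation*}
Moreover, $R_0/2\le\tau(\hat f)\le3R_0/2$ with probability at least $1-2\exp\big(-c\,n^{\frac{\alpha}{2+\alpha}}\big)$, where $c>0$ does not depend on $n$.
\end{Theorem}

\begin{Remark}
This contains Theorem 2 of \citet{MvdG}. There, a lower bound on the entropy is also assumed, for use in Sudakov's inequality, and the constant in the choice of $\lambda$ is restricted. Neither is needed.
\end{Remark}

Finally, the lemma behind Theorem \ref{T:CI} combines well with the Lipschitz argument of \citet{vdGW}. The result is not used for the first two theorems.

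\begin{Theorem}\label{T:Log}
Let $\lambda>0$ and $b:=2+2\sqrt{\log(2+\sqrt nR_0)}$. Then $\sqrt n\,|\mathbb E\tau(\hat f)-R_0|\le b$, and for every $t>0$,
\begin{equation*}
\mathbb P\left(\sqrt n\,|\tau(\hat f)-R_0|\ge b+t\right)\le2e^{-t^2/2}.
\end{equation*}
\end{Theorem}

\subsection{Examples}\label{Ss:Examples}

\begin{Example}
\citet{MvdG} discuss smoothing splines, where $\mathcal I^2(f)=\int_0^1|f^{(m)}(x)|^2\,\mathrm dx$ and $\alpha=1/m$, and the total variation seminorm, where $\alpha=1$. As they do, we take the assumptions of Theorem \ref{T:Bounds} as given. Then $R_0$ is of order $n^{-m/(2m+1)}$ and $n^{-1/3}$, respectively. In both cases, Theorem \ref{T:Log} gives $\tau(\hat f)=R_0+\mathcal O_P\big(\sqrt{(\log n)/n}\big)$.
\end{Example}

\begin{Example}
The proofs of Theorems \ref{T:CI} and \ref{T:Log} remain valid as written when $\mathcal F$ is merely a convex set, not necessarily containing $f^0$, and $\mathcal I$ is nonnegative and convex. Take a nonempty closed convex $\mathcal F\subset\mathbb R^n$ and $\mathcal I=0$. Then $\sqrt n\,\tau(\hat f)$ is the Euclidean error of constrained least squares, and $\sqrt nR_0$ is the radius $t_\mu$ of \citet{Chat}. Theorem \ref{T:CI} yields the inequality in his Theorem 1.1. For large $t_\mu$, that inequality places the mean error within $\mathcal O(\sqrt{t_\mu})$ of $t_\mu$, as do the bounds of \citet[Section 5]{Bellec} and \citet[Theorem 1.8]{Pathak}. Theorem \ref{T:Log} reduces this distance to $\mathcal O(\sqrt{\log t_\mu})$.
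\end{Example}

\subsection{Conclusions}\label{Ss:Conclusions}

The concentration of $\tau(\hat f)$ around $R_0$ rests on two properties of the trade-off: it is convex, and it dominates $\|f-f^0\|_n$. The first gives a deterministic lower bound for an increment of $H_n$, and the second makes this increment a Lipschitz function of the noise. There is no need to introduce the maximizer of $H_n$, to know that the suprema $M_n(R)$ are attained, or to assume that $\hat f$ is unique. We leave open whether the logarithm in Theorem \ref{T:Log} is necessary.

\section{Proofs}

Throughout this section, $\hat\tau:=\tau(\hat f)$, and $J\subset[R_{min},\infty)$ is the random closed interval with endpoints $R_0$ and $\hat\tau$, in either order.

\subsection{Proof of Theorem \ref{T:CI}}\label{Ss:Proof1}

The function $\tau$ is convex, being the Euclidean norm of a pair of nonnegative convex functions. Expanding the square in \eqref{eq:fHat} gives the basic inequality
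\begin{equation}\label{eq:basic}
\langle\epsilon,f-f^0\rangle/n-\tau^2(f)/2\ \le\ \langle\epsilon,\hat f-f^0\rangle/n-\hat\tau^2/2,\qquad f\in\mathcal F.
\end{equation}

\begin{Lemma}\label{L:Parabola}
If $R\in J$, then $H_n(R)-H_n(R_0)\ge(R-R_0)^2/2$.
\end{Lemma}

\begin{proof}
We may assume $\hat\tau\ne R_0$. Take any $f\in\mathcal F(R_0)$ and, for $r\in J$, set
\begin{equation*}
f_r:=f+\frac{r-R_0}{\hat\tau-R_0}\,(\hat f-f),\qquad
q(r):=\langle\epsilon,f_r-f^0\rangle/n-\frac{r^2}{2}.
\end{equation*}
Then $q$ is a parabola with $q''=-1$. Convexity gives $\tau(f_r)\le r$. Hence $q(r)\le H_n(r)$ and, by \eqref{eq:basic}, $q(r)\le q(\hat\tau)$. As $q$ is concave and largest at the endpoint $\hat\tau$, it increases as $r$ moves from $R_0$ to $\hat\tau$. Thus $q'(R)(R-R_0)\ge0$, and
\begin{equation*}
H_n(R)\ge q(R)=q(R_0)+q'(R)(R-R_0)+\frac{(R-R_0)^2}{2}\ge q(R_0)+\frac{(R-R_0)^2}{2}.
\end{equation*}
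The supremum of $q(R_0)$ over $f\in\mathcal F(R_0)$ is $H_n(R_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:CI}]
Fix $R\ge R_{min}$ and let $D_R:=H_n(R)-H_n(R_0)$. Since $\|f-f^0\|_n\le R$ on $\mathcal F(R)$, the supremum $M_n(R)$ is $(R/\sqrt n)$-Lipschitz in $\epsilon$. Together with the definition of $R_0$, this shows that
\begin{equation}\label{eq:D}
D_R\text{ is }\frac{R+R_0}{\sqrt n}\text{-Lipschitz in }\epsilon,\qquad \mathbb ED_R\le0.
\end{equation}
By Lemma \ref{L:Parabola} and Gaussian concentration (Lemma \ref{L:Gauss}),
\begin{equation*}
\mathbb P(R\in J)\le\mathbb P\left(D_R-\mathbb ED_R\ge\frac{(R-R_0)^2}{2}\right)
\le\exp\left(-\frac{n(R-R_0)^4}{8(R+R_0)^2}\right).
\end{equation*}
For $R<R_{min}$, the event $\{R\in J\}$ is empty. If $|\hat\tau-R_0|\ge xR_0$, then $J$ contains one of the two points $R=(1\pm x)R_0$. Both satisfy $|R-R_0|=xR_0$ and $R+R_0\le(2+x)R_0$, so adding the two probabilities proves the theorem.
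\end{proof}

\subsection{Proof of Theorem \ref{T:Bounds}}\label{Ss:Proof2}

\begin{proof}[Proof of Theorem \ref{T:Bounds}]
We bound $M$ from above in the same way as \citet{MvdG}. The centered Gaussian process $f\mapsto\langle\epsilon,f-f^0\rangle/\sqrt n$ has canonical semimetric $\|\cdot\|_n$, in which $\mathcal F(R)$ has diameter at most $2R$. Lemma \ref{L:Dudley} and Condition \ref{C:Entropy} give
\begin{equation*}
M(R)\le C\sqrt{\frac An}\int_0^{2R}\left(\frac{R}{\lambda u}\right)^{\alpha/2}\mathrm du\le KR,
\qquad K:=\frac{4C\sqrt A}{(2-\alpha)\sqrt{n\lambda^\alpha}}.
\end{equation*}
Also, $M(R_{min})\ge\mathbb E\langle\epsilon,f_{min}-f^0\rangle/n=0$. Consequently,
\begin{equation*}
-R_{min}^2/2\le H(R_{min})\le H(R_0)\le KR_0-R_0^2/2.
\end{equation*}
As $R_{min}\le R_0$, this implies $R_0^2\le(2K+R_{min})R_0$, and so
\begin{equation*}
R_{min}\le R_0\le R_{min}+2K.
\end{equation*}
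By assumption, $R_{min}\asymp\tau(f^0)=\lambda\mathcal I(f^0)\asymp n^{-\frac1{2+\alpha}}$ and $K\asymp n^{-\frac1{2+\alpha}}$, which proves the first claim. For the second, take $x=1/2$ in Theorem \ref{T:CI}. The bound is then $2\exp(-nR_0^2/800)$, and $nR_0^2\asymp n^{\frac\alpha{2+\alpha}}$.
\end{proof}

\subsection{Proof of Theorem \ref{T:Log}}\label{Ss:Proof3}

The next lemma adapts the Lipschitz property used by \citet{vdGW} from the error to the trade-off.

\begin{Lemma}\label{L:Lip}
The map $\epsilon\mapsto\sqrt n\,\hat\tau$ is $1$-Lipschitz.
\end{Lemma}

\begin{proof}
The set $S:=\{(f-f^0,s):f\in\mathcal F,\ s\ge\sqrt n\lambda\mathcal I(f)\}\subset\mathbb R^{n+1}$ is convex. The squared distance from $(\epsilon,0)$ to $(f-f^0,s)$ is $n\|Y-f\|_n^2+s^2$. By \eqref{eq:fHat}, the projection of $(\epsilon,0)$ onto the closure of $S$ is therefore $(\hat f-f^0,\sqrt n\lambda\mathcal I(\hat f))$. Its length is $\sqrt n\,\hat\tau$, and the projection onto a closed convex set is $1$-Lipschitz.
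\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Log}]
Write $\bar\tau:=\mathbb E\hat\tau$ and $\rho:=\sqrt nR_0$. By Lemmas \ref{L:Lip} and \ref{L:Gauss}, it suffices to show that $\sqrt n|\bar\tau-R_0|\le b$. We may assume $\sqrt n|\bar\tau-R_0|>2$. Let $R$ be the point between $R_0$ and $\bar\tau$ at distance $2/\sqrt n$ from $R_0$; note that $R\ge R_{min}$. By \eqref{eq:D} and Lemma \ref{L:Gauss}, $\operatorname{Var}(D_R)\le4(1+\rho)^2/n^2$. Lemma \ref{L:Parabola} and Cantelli's inequality (Lemma \ref{L:Cantelli}) now give
\begin{equation*}
\mathbb P(R\notin J)\ge\mathbb P\left(D_R-\mathbb ED_R<\frac2n\right)\ge\frac1{1+(1+\rho)^2}\ge\frac1{(2+\rho)^2}.
\end{equation*}
On the other hand, if $R\notin J$, then $\hat\tau$ and $\bar\tau$ lie on opposite sides of $R$. By Lemmas \ref{L:Lip} and \ref{L:Gauss}, this has probability at most $\exp(-n(\bar\tau-R)^2/2)$. Comparing the two bounds yields $\sqrt n|\bar\tau-R|\le2\sqrt{\log(2+\rho)}=b-2$.
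\end{proof}

\appendix
\section{Appendix}

Of the results below, the proof of Theorem \ref{T:CI} uses only the tail bound in the first.

\begin{Lemma}[Gaussian concentration and Poincar\'e inequalities; see \citealp{BLM}]\label{L:Gauss}
Let $\epsilon$ be standard Gaussian in $\mathbb R^n$, and let $g:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz for the Euclidean norm, with $L>0$. Then
\begin{equation*}
\mathbb P\big(g(\epsilon)-\mathbb Eg(\epsilon)\ge t\big)\le e^{-t^2/(2L^2)},\quad t\ge0,
\qquad\text{and}\qquad \operatorname{Var}(g(\epsilon))\le L^2.
\end{equation*}
\end{Lemma}

\begin{Lemma}[Dudley's bound; see \citealp{Kol}]\label{L:Dudley}
Let $(X_t)_{t\in T}$ be a separable centered Gaussian process, and let $\Delta$ be the diameter of $T$ for $d(s,t):=(\mathbb E(X_s-X_t)^2)^{1/2}$. With a universal constant $C$,
\begin{equation*}
\mathbb E\sup_{t\in T}X_t\le C\int_0^{\Delta}\sqrt{\log N(u,T,d)}\,\mathrm du.
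\end{equation*}
\end{Lemma}

\begin{Lemma}[Cantelli's inequality; see \citealp{BLM}]\label{L:Cantelli}
If $\operatorname{Var}(X)\le v$ and $t>0$, then $\mathbb P(X-\mathbb EX<t)\ge t^2/(t^2+v)$.
\end{Lemma}

\begin{Remark}\label{R:welldefined}
The definition of $R_0$ presupposes that $H$ has exactly one maximizer. For completeness, we verify this along the lines of \citet{Chat}.

Since $M$ is nondecreasing and $H(R)\le R-R^2/2$, a maximizer exists as soon as $M$ is right-continuous. For $R_{min}<r<R$, shrinking $\mathcal F(R)$ towards $f_{min}$ gives $M(r)\ge\frac{r-R_{min}}{R-R_{min}}M(R)$, and hence right-continuity at $r$. For $f\in\mathcal F(R)$, the inequality $\tau^2((f+f_{min})/2)\ge R_{min}^2$ and the parallelogram law give $\|f-f_{min}\|_n^2\le2(R^2-R_{min}^2)$. Thus $0\le M(R)\le\sqrt{2(R^2-R_{min}^2)}$, and $M$ is right-continuous at $R_{min}$ too.

If $r$ and $r'$ are maximizers, averaging elements of $\mathcal F(r)$ and $\mathcal F(r')$ gives $H((r+r')/2)\ge H(r)+(r-r')^2/8$, so $r=r'$.
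\end{Remark}

\end{document}
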